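\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\I}{\mathbb I}
\newcommand{\X}{\mathcal X}
\newcommand{\Q}{\mathcal Q}
\newcommand{\cut}{\operatorname{cut}}

\title{\bf Universal Stability of the Bradley--Terry--Luce Projection and Assumption-free Centrality in Metric Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Preference-based centrality turns distance comparisons into a calibrated scale by projecting them onto the Bradley--Terry--Luce (BTL) family. The existing guarantee for this scale requires a bounded population score, which excludes every distribution with unbounded support. We show that the calibrated comparison probabilities need no such condition, and no other. For every distribution on every dissimilarity space they are uniquely defined, and the unpenalized fit estimates those of each observation with sub-Gaussian mean absolute error of order $n^{-1/2}$. The constants are universal and the rate is minimax optimal. The proof rests on a new deterministic inequality: the distance between two BTL kernels is equivalent to the distance between their win rates plus the distance between their overlaps, an explicit measure of the slack in Landau's inequalities. The equivalence holds in every $L^s$ norm, for any number of items and any dynamic range. It implies that the BTL projection of arbitrary, possibly cyclic, preferences is Lipschitz from Hellinger distance to total variation. We also obtain distribution-free simultaneous confidence intervals, and we show that the target of the spectral alternative cannot be estimated uniformly by any method.
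\end{abstract}

\section{Introduction}

A centrality score for complex data should say which observations are more typical than others, and by how much. When the data are curves, networks or learned embeddings, the analyst often has a dissimilarity and little else. Conditions on the dimension, the tails or the geometry are then hard to check, and the most useful guarantees are those that require none.

Several notions of centrality use distances alone, including metric ranks \citep{Liu2022}, metric halfspace depth \citep{Dai2023} and metric spatial depth \citep{Virta2023}. \citet{LZa} proposed a framework, called CORE, that supplies a probabilistic scale as well as an ordering. Let $F$ be a distribution on a space $\X$ with a measurable dissimilarity $\delta$. Counting ties as one half, put
\begin{equation}\label{eq:pF}
\omega(z;x,y)=\I\{\delta(z,x)>\delta(z,y)\}+\tfrac12\I\{\delta(z,x)=\delta(z,y)\},
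\qquad p_F(x,y)=\E_{Z\sim F}\,\omega(Z;x,y).
\end{equation}
Thus $p_F(x,y)$ is the chance that a random reference point prefers $y$ to $x$. CORE replaces $p_F$ by its best cross-entropy approximation of Bradley--Terry--Luce form \citep{BT1952},
\[
q_\theta(x,y)=\sigma\{\theta(y)-\theta(x)\},\qquad \sigma(t)=(1+e^{-t})^{-1}.
\]
The fitted score $\theta^\star$ orders points in the same way as the win rate $r_F(y)=\E\,p_F(X,y)$, so what the projection adds is the calibration. Its intended advantage is that this calibration is accurate regardless of dimension and geometry.

Two obstacles stand in the way of such a guarantee. The first is that scores are typically unbounded. The consistency theorem of \citet{LZa} assumes that $\theta^\star$ is bounded and lies in the relative interior of a compact class. By their calibration identity, this forces $r_F$ to stay away from zero. In a metric space $r_F$ vanishes at infinity, so even the normal distribution is excluded. In some spaces no finite minimizer exists at all. The second obstacle is that, without a bound on the scores, the projection is ill conditioned. Changing each preference by at most $\varepsilon$ can move the fitted probabilities by order $\sqrt\varepsilon$ on average (Example~\ref{ex}). An analysis based only on the entrywise error of the empirical preferences therefore cannot give a rate better than $n^{-1/4}$.

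This paper removes both obstacles. We attach to each point a second statistic, its \emph{overlap} $\rho$, which is an explicit function of the win rates. Our main theorem states that $q\mapsto(r,\rho)$ is a bi-Lipschitz embedding of the closure of the BTL family, with universal constants. Consequently every $(\X,\delta,F)$ has a unique calibrated kernel $q_F^\star$. We then prove that the unpenalized CORE fit $\hat q$ from a sample $X_1,\dots,X_n$ satisfies, for each $i$ and all $t\ge0$,
\[
\PP\Big\{\frac1n\sum_{j=1}^n\big|\hat q_{ji}-q_F^\star(X_j,X_i)\big|>C\sqrt{\frac{1+t}{n}}\Big\}\le e^{-t},
\]
where $C$ is a universal constant. Nothing is assumed about $(\X,\delta,F)$ beyond measurability.

The closest statistical work falls into two groups. \citet{LZb} give asymptotic simultaneous inference for the win rates and ranks under a Vapnik--Chervonenkis or Donsker condition. Their results concern the ordering and not the calibrated scale. In the paired-comparison literature, entrywise bounds for the likelihood estimator \citep{SY1999,Chen2019,Han2026,YM2026} assume a correct model and independent outcomes, and they deteriorate exponentially with the range of the scores. Within that model, \citet{BR2022} replace the range by a finer conditioning parameter, and \citet{CGZ2022} allow a large range when the scores are regularly spaced. \citet{Shah2017} estimate the probability matrix without a range condition, assuming stochastic transitivity and independent outcomes. We know of no earlier Lipschitz bound for the BTL projection that is uniform over all preferences and all numbers of items.

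Our argument builds on classical ideas. Attainable win rates are described by the inequalities of \citet{Landau1953} and \citet{Moon1963}, which \citet{Th2016} extended to kernels. For finitely many items, BTL matrices and their limits realize all of them \citep{Zermelo1929,Joe1988,AK2022}. We determine the metric structure of this correspondence. For deterministic rankings, the $L^1$ case of our inequality reduces, up to constants, to the comparison of Kendall's distance with Spearman's footrule due to \citet{DG1977}. The interpretation of the linearized BTL equations as an electrical network is taken from \citet{HOS2019}, \citet{Chen2023} and \citet{Han2026}, and the last of these also studies level sets of the voltage around a median. \citet{SRS2018} proved an averaged localization bound for electrical flows on general graphs, with logarithmic losses. The new technical step here is a pointwise localization bound for logistic conductances, with no such loss.

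Section~\ref{sec:method} defines the overlap and the estimator. Section~\ref{sec:theory} states the results, and Section~\ref{sec:disc} discusses their scope. Complete proofs are in Supplementary Sections~S.1--S.5.

\section{Method}\label{sec:method}

Throughout, $C$ and $c$ denote positive universal constants whose values may change, and $\|\cdot\|_s$ is the norm of $L^s(F)$.

\subsection{From win rates to overlap}

A \emph{preference kernel} on a probability space $(\X,F)$ is a measurable map $p:\X^2\to[0,1]$ with $p(x,y)+p(y,x)=1$. Define its win rate, slack function and overlap by
\begin{equation}\label{eq:def}
r(y)=\int p(x,y)\,F(dx),\qquad
\Psi(t)=\frac{t^2}{2}-\int(t-r)_+\,dF,\qquad
\rho(y)=\sqrt{\Psi\{r(y)\}}.
\end{equation}
Primes, hats and subscripts on a kernel carry over to these quantities. For a measurable set $S$, let $\cut(S)=\int_{x\notin S}\int_{y\in S}p(x,y)\,F(dy)F(dx)$ be the mass of wins of $S$ over its complement.

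\begin{lemma}[Properties of the slack function]\label{lem:slack}
For every $t\in\R$,
\begin{equation}\label{eq:var}
\Psi(t)=\min_S\big[\cut(S)+\tfrac12\{F(S)-t\}^2\big],
\end{equation}
and the minimum is attained whenever $\{r<t\}\subset S\subset\{r\le t\}$. Hence $\Psi\ge0$ and $\sqrt{2\Psi}$ is $1$-Lipschitz. Moreover, for $a\ge0$ and any second kernel $p'$,
\begin{gather}
F(|r-t|\le a)\le4a+3\sqrt{\Psi(t)},\label{eq:anti}\\
|\rho-\rho'|\le|r-r'|+\sup_t\big|\sqrt{\Psi(t)}-\sqrt{\Psi'(t)}\big|\le|r-r'|+\|r-r'\|_1^{1/2}.\label{eq:cont}
\end{gather}
\end{lemma}

\begin{proof}
Since $\int_Sr\,dF=F(S)^2/2+\cut(S)$, the bracket in \eqref{eq:var} equals $t^2/2-\int_S(t-r)\,dF$. This proves \eqref{eq:var} and identifies the minimizers. It also shows that $\sqrt{2\Psi}$ is a minimum of $1$-Lipschitz functions. Both $F(r<t)$ and $F(r\le t)$ are within $\sqrt{2\Psi(t)}$ of $t$, and using this at $t\pm a$ gives \eqref{eq:anti}. Finally, \eqref{eq:cont} follows from the Lipschitz property and $|\Psi-\Psi'|\le\|r-r'\|_1$.
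\end{proof}

The inequality $\Psi\ge0$ is a form of Landau's condition. For a BTL kernel, $\rho(y)$ is comparable to $\int e^{-|\theta(x)-\theta(y)|}F(dx)$; see \eqref{eq:rhoh}. It can therefore be read as the share of the population against which $y$ has a close contest.

\subsection{The closed BTL family and the sample-level fit}

Let $\Q(F)$ be the closure in $L^1(F\otimes F)$ of the kernels $q_\theta$ with $\theta:\X\to\R$ measurable. Taking the closure allows some comparisons to be decided with certainty. For a preference kernel $p$ and $\theta\in L^2(F)$, the cross-entropy risk is
\[
\mathcal L(\theta)=-\iint\big\{p\log q_\theta+(1-p)\log(1-q_\theta)\big\}\,dF\,dF .
\]
Theorem~\ref{thm:proj} shows that $q_{\theta_k}$ has the same limit $\Pi p\in\Q(F)$ along every minimizing sequence $\theta_k$. Our population target is $q_F^\star=\Pi p_F$.

Let $X_1,\dots,X_n$ be i.i.d.\ from $F$, with $n\ge3$. We use the leave-two-out and reference-sample preferences of \citet{LZa},
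\[
\hat p^{\rm lto}_{ij}=\frac1{n-2}\sum_{l\ne i,j}\omega(X_l;X_i,X_j),\qquad
\hat p^{\rm ref}_{ij}=\frac1m\sum_{l=1}^m\omega(Z_l;X_i,X_j)\qquad(i\ne j),
\]
where $Z_1,\dots,Z_m$ is an independent sample from $F$. With $\hat p_{ii}=1/2$, each matrix is a preference kernel on $\{1,\dots,n\}$ with the uniform measure. The estimator is $\hat q=\Pi\hat p$.

\begin{remark}[Relation to CORE-GD]
If the empirical risk has a minimizer $\hat\theta$, then $\hat q_{ij}=\sigma(\hat\theta_j-\hat\theta_i)$. In all cases, $\hat q$ is the limit of the probabilities fitted by the gradient algorithm CORE-GD with a small constant step. Indeed, the gradient tends to zero and is proportional to the error in the fitted win rates, so Theorem~\ref{thm:proj}(a) applies. Under the assumptions of \citet{LZa}, their Theorem~2 says that $q_{\theta^\star}$ has win rate $r_F$, and hence $q_F^\star=q_{\theta^\star}$.
\end{remark}

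\section{Theoretical Properties}\label{sec:theory}

We begin with the deterministic inequality, and then derive its consequences for the population projection and for the estimator.

\subsection{A two-sided stability inequality}

For kernels $q$ and $q'$, let
\[
D_{q,q'}(y)=\int|q(x,y)-q'(x,y)|\,F(dx)
\]
be their mean disagreement about the comparisons that involve $y$. Then $\|D_{q,q'}\|_1$ is the total variation distance between the two laws of a random pair and its outcome, and $\|D_{q,q'}\|_\infty$ is the disagreement at the worst point.

\begin{theorem}[Universal stability]\label{thm:main}
There is a universal constant $C$ such that, for every probability space $(\X,F)$, all $q,q'\in\Q(F)$ and all $s\in[1,\infty]$,
\[
\frac1{14}\big(\|r-r'\|_s+\|\rho-\rho'\|_s\big)\le\|D_{q,q'}\|_s\le C\big(\|r-r'\|_s+\|\rho-\rho'\|_s\big).
\]
\end{theorem}

Recovering a BTL kernel from its win rates means solving a nonlinear system whose Jacobian can be arbitrarily close to singular. Theorem~\ref{thm:main} determines, up to constants, how far the solution moves under any change of the win rates. All of the ill conditioning is accounted for by the square root in \eqref{eq:def}.

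\subsection{Existence, uniqueness and continuity of the projection}

\begin{theorem}[The projection is well defined and Lipschitz]\label{thm:proj}
Let $p$ and $p'$ be arbitrary preference kernels on $(\X,F)$.
\begin{enumerate}
\item[(a)] Exactly one element $\Pi p$ of $\Q(F)$ has the same win rate as $p$, up to null sets. If the win rates of $q_{\theta_k}$ converge in $L^1(F)$ to that of $p$, then $q_{\theta_k}\to\Pi p$ in $L^1(F\otimes F)$. This is the case for every minimizing sequence of $\mathcal L$ in $L^2(F)$.
\item[(b)] The projection satisfies
\[
\|\Pi p-\Pi p'\|_{L^1(F\otimes F)}\le\|D_{\Pi p,\Pi p'}\|_2\le C\,\big\|\sqrt p-\sqrt{p'}\big\|_{L^2(F\otimes F)}.
\]
\end{enumerate}
\end{theorem}

The next example shows that the closure is needed, and that the Hellinger distance in (b) cannot be replaced even by the uniform distance.

\begin{example}\label{ex}
Let $F$ be uniform on $[0,1]$, with the metric $\delta(x,y)=4-x-y$ for $x\ne y$. Then $p_F(x,y)=\I\{x<y\}$ for $x\neq y$. This kernel lies in $\Q(F)$ and is not of the form $q_\theta$, so $\mathcal L$ has no minimizer. Its overlap is zero. The kernel $p'=\varepsilon+(1-2\varepsilon)p_F$, with $0<\varepsilon<1/2$, is uniformly within $\varepsilon$ of $p_F$, and $\rho'(y)^2=\varepsilon y(1-y)+\varepsilon^2(1-2y)^2/2$. By Theorem~\ref{thm:main}, $\|\Pi p'-\Pi p_F\|_{L^1}$ is of exact order $\sqrt\varepsilon$.
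\end{example}

\begin{remark}[Rank aggregation]
Suppose that $m$ i.i.d.\ judges each compare all pairs in a fixed set of items. Let $\hat p$ be their average and $p=\E\hat p$. Then $\E(\sqrt{\hat p_{ij}}-\sqrt{p_{ij}})^2\le{\rm Var}(\hat p_{ij})/p_{ij}\le1/m$ whenever $p_{ij}>0$, so
\[
\E\|\Pi\hat p-\Pi p\|_{L^1}\le C/\sqrt m .
\]
This holds for any number of items, any degree of misspecification, and any dependence among the answers of one judge.
\end{remark}

\subsection{Distribution-free accuracy of the sample M-estimator}

In CORE the items are sampled too, so the empirical and population projections are taken with respect to different measures. The next theorem accounts for both sources of error. Let $\nu=n$ for the leave-two-out construction and $\nu=\min(n,m)$ for the reference-sample construction. Put
\[
D_i=\frac1n\sum_{j=1}^n\big|\hat q_{ji}-q_F^\star(X_j,X_i)\big|.
\]

\begin{theorem}[Parametric rate without assumptions]\label{thm:rate}
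There is a universal constant $C$ such that, for every $(\X,\delta,F)$, every $n\ge3$, every $i\le n$ and every $t\ge0$,
\[
\PP\Big\{D_i>C\sqrt{(1+t)/\nu}\Big\}\le e^{-t}.
\]
In particular,
\[
\E\,\frac1{n^2}\sum_{i,j}\big|\hat q_{ij}-q_F^\star(X_i,X_j)\big|\le\frac C{\sqrt\nu},
\qquad \E\max_{i\le n}D_i\le C\sqrt{\frac{\log n}\nu}.
\]
\end{theorem}

The space and the distribution may change with $n$ in any way. The reason for the parametric rate is that $\Psi$ is estimated more accurately where it is small, and this gain offsets the square root in the definition of $\rho$.

Individual comparisons are controlled through the observable quantity
\[
\hat\gamma_{ij}=\frac1n\sum_{l=1}^n\big\{\hat q_{li}(1-\hat q_{lj})+\hat q_{lj}(1-\hat q_{li})\big\}.
\]

\begin{corollary}[Simultaneous confidence intervals]\label{cor:ci}
For every $(\X,\delta,F)$ and $\alpha\in(0,1)$, with probability at least $1-\alpha$,
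\[
\big|\hat q_{ij}-q_F^\star(X_i,X_j)\big|\le\frac C{\hat\gamma_{ij}}\sqrt{\frac{\log(n/\alpha)}\nu}\qquad\text{for all }i,j.
\]
Moreover, $\hat\gamma_{ij}\ge\max\{|\hat r_i-\hat r_j|,\ \hat\rho_i/2,\ \hat\rho_j/2\}$.
\end{corollary}

Intersecting these intervals with $[0,1]$ and taking logits gives simultaneous intervals for all population score differences, including infinite ones. The next result shows that the rate in Theorem~\ref{thm:rate} cannot be improved.

\begin{proposition}[Minimax lower bound]\label{prop:lower}
On $\X=\{0,1\}\subset\R$, every estimator $\tilde q$ based on $X_1,\dots,X_n$ satisfies
\[
\sup_F\E\,\frac1{n^2}\sum_{i,j}\big|\tilde q_{ij}-q_F^\star(X_i,X_j)\big|\ge\frac1{128\sqrt n}.
\]
\end{proposition}

\begin{remark}[Avoiding the quadratic cost]
The $n\times n$ matrix need not be formed. With $m\le n$ reference points, the win rates $\hat r_i$ are average ranks, which require $nm$ dissimilarities and $m$ sorts. Group the observations into bins of width $\varepsilon=m^{-1/2}$ according to $\hat r_i$, and let $\bar p$ be the average of $\hat p$ over pairs of bins. The win rates of $\bar p$ are the bin means of $\hat r$. Thus $\Pi\bar p$ is determined by a weighted problem with $O(\sqrt m)$ unknowns. Since $\bar\Psi=\hat\Psi$ at the bin endpoints, $|\bar\rho-\hat\rho|\le2\varepsilon$. By Theorem~\ref{thm:main} with $s=\infty$, Theorem~\ref{thm:rate} also holds for $\Pi\bar p$.
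\end{remark}

\subsection{The spectral estimator}

\citet{LZa} also propose a spectral estimator, following \citet{NOS2017}, and leave its analysis open. For a finitely supported $F$ on a metric space, its population version is the positive solution $\pi$, unique up to scale on the support, of
\begin{equation}\label{eq:bal}
\pi(y)\int p_F(y,x)\,F(dx)=\int\pi(x)\,p_F(x,y)\,F(dx).
\end{equation}
Write $q_F^{\rm sp}(x,y)=\pi(y)/\{\pi(x)+\pi(y)\}$ for the associated probabilities.

\begin{proposition}[The spectral target is not uniformly estimable]\label{prop:spec}
For every $n\ge3$ there are finitely supported distributions $F_0,F_1$ on a Euclidean space such that every estimator $\tilde q$ based on $X_1,\dots,X_n$ satisfies
\[
\max_{k=0,1}\E_{F_k}\,\frac1{n^2}\sum_{i,j}\big|\tilde q_{ij}-q^{\rm sp}_{F_k}(X_i,X_j)\big|\ge\frac1{80}.
\]
\end{proposition}

The choice of the cross-entropy projection therefore matters for Theorem~\ref{thm:rate}. The two scales agree under a correct BTL model, but only the projection admits a distribution-free guarantee.

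\section{Conclusion and Discussion}\label{sec:disc}

We have shown that the calibration provided by preference-based centrality exists on every dissimilarity space and can be estimated at the parametric rate, uniformly over all distributions. The underlying fact is that win rates and overlaps are bi-Lipschitz coordinates for the closed BTL family.

There are three limitations. First, our loss measures score differences through the logistic function. Some such transformation is unavoidable in this generality, because the differences can be infinite (Example~\ref{ex}). Second, the constants have not been optimized, and Corollary~\ref{cor:ci} would need sharper ones, or a resampling calibration, to be useful at moderate sample sizes. Third, the proofs use the product form $F\otimes F$ of the weights on pairs. It remains open which other comparison designs admit a version of Theorem~\ref{thm:main}.

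\setcounter{section}{0}
\renewcommand{\thesection}{S.\arabic{section}}
\section*{Supplementary Material}

\section{Localization of logistic electrical flows}

Fix real numbers $\theta_1\le\dots\le\theta_N$. Put $k_{ij}=e^{-|\theta_i-\theta_j|}$, $w_{ij}=\sigma'(\theta_i-\theta_j)$ and
\[
A_i=\sum_{j\le i}k_{ij},\qquad B_i=\sum_{j>i}k_{ij},\qquad h_i=A_i+B_i\ge1,\qquad L_i=\sum_{j\le i}\frac1{h_j}.
\]
We have $k_{ij}/4\le w_{ij}\le k_{ij}$. Also $k_{ij}k_{jl}\le k_{il}$, with equality when $j$ lies between $i$ and $l$. In particular $k_{ij}h_j\le h_i$. Define the symmetric matrix
\[
K_{ij}=\frac{\exp(-|L_i-L_j|/2560)}{\max(h_i,h_j)}.
\]
The sum of $1/h_j$ over the indices with $L_j$ in a given unit interval is at most $2$. Hence the row and column sums of $K$ are at most $C$, and $K$ has norm at most $C$ on every $\ell^s$.

For $f\in\R^N$, define
\begin{gather*}
g_i=\sum_jw_{ij}(f_i-f_j),\qquad J_i=\sum_{j\le i}g_j,\\
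T_i=\sum_jw_{ij}|f_i-f_j|,\qquad \tau_i=\sum_{x\le i<y}w_{xy}|f_x-f_y|.
\end{gather*}
We call $w_{xy}|f_x-f_y|$ the flow on the edge $\{x,y\}$. Two inequalities will be used repeatedly:
\begin{align}
T_i&\le|g_i|+2\sum_jk_{ij}|f_j-\zeta|&&\text{for all }\zeta\in\R,\label{eq:B1}\\
|J_v|&\le\tau_v\le4h_zT_z&&\text{for }z\in\{v,v+1\},\ z\le N.\label{eq:B2}
\end{align}
The first follows from the triangle inequality and $(f_i-\zeta)\sum_jw_{ij}=g_i+\sum_jw_{ij}(f_j-\zeta)$. For the second, note that $J_v=\sum_{x\le v<y}w_{xy}(f_x-f_y)$, and bound each term in absolute value by $k_{xz}k_{zy}(|f_x-f_z|+|f_z-f_y|)$.

\begin{lemma}[Unit flows]\label{lem:unit}
Suppose that $a<b$, $g_a=1$, $g_b=-1$, and $g_i=0$ otherwise. Then $T_i\le|g_i|+32/h_i$ for all $i$. Moreover, $T_i\le CK_{ib}$ for $i>b$, and $T_i\le CK_{ia}$ for $i<a$.
\end{lemma}

\begin{proof}
\emph{Step 1: a bound at every index.} Let $\zeta_i$ be a median of $f$ under the weights $(k_{ij})_j$, and let $S=\{x:f_x>\zeta_i\}$. Since $w_{xy}\ge k_{ix}k_{iy}/4$,
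\[
1\ge\sum_{x\in S}g_x=\sum_{x\in S,\,y\notin S}w_{xy}(f_x-f_y)\ge\frac{h_i}8\sum_xk_{ix}(f_x-\zeta_i)_+.
\]
The same argument applies to $-f$, so
\begin{equation}\label{eq:med}
\sum_xk_{ix}|f_x-\zeta_i|\le16/h_i .
\end{equation}
With \eqref{eq:B1}, this proves the first assertion.

Reversing the order of the indices changes each $|L_i-L_j|$ by at most one. It therefore remains only to treat $i>b$. Assume $b<N$, and normalize $f_N=0$.

\emph{Step 2: a maximum principle.} Let $b\le v<N$ and $\zeta\in\R$. Put $P=\sum_{x\le v}k_{xv}(f_x-\zeta)_+$ and $Q=\sum_{x\le v}k_{xv}(\zeta-f_x)_+$. We claim that, for every $y>v$,
\begin{equation}\label{eq:max}
\begin{aligned}
Q+A_v(f_y-\zeta)&\le4P&&\text{if }f_y\ge\zeta,\\
P+A_v(\zeta-f_y)&\le4Q&&\text{if }f_y\le\zeta.
\end{aligned}
\end{equation}
Let $z$ maximize $f$ on $\{v+1,\dots,N\}$. Since $g_z=0$, we have $\sum_{x\le v}w_{xz}(f_x-f_z)\ge0$. For $x\le v$, the ratio $w_{xz}/k_{vz}$ lies in $[k_{xv}/4,k_{xv}]$. If $f_y\ge\zeta$, then $f_z\ge f_y\ge\zeta$ and we obtain $P-Q/4\ge A_v(f_z-\zeta)/4$. This gives the first line, and the second is symmetric.

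\emph{Step 3: decay of the total flow.} Call an edge \emph{separating} if $f$ is negative at exactly one of its endpoints. Fix $y>b$, and use \eqref{eq:max} with $v=y-1$ and $\zeta=0$. Because $f_N=0$, we have $P\le4Q$ and $Q\le4P$. If $f_y\ge0$, then
\[
\sum_{x<y}w_{xy}|f_x-f_y|\le k_{vy}(P+Q+A_vf_y)\le5k_{vy}P\le20k_{vy}Q\le80\sum_{x<y,\ f_x<0}w_{xy}|f_x-f_y|.
\]
If $f_y<0$, the same bound holds with $f_x>0$ in the last sum. In both cases, separating edges carry at least $1/80$ of the flow between $y$ and smaller indices.

Now fix any $v$ with $b\le v<N$, and sum $g_y=0$ over $S=\{y>v:f_y<0\}$. The edges from $S$ to $\{x>v:f_x\ge0\}$ all contribute with the same sign, and they are balanced by edges from $S$ to $\{1,\dots,v\}$. Their total flow is thus at most $\tau_v$. So the separating edges with an endpoint beyond $v$ carry at most $2\tau_v$, and all edges with an endpoint beyond $v$ carry at most $160\tau_v$. With $V_v=\sum_{y>v}T_y$, inequality \eqref{eq:B2} gives
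\[
V_v\le320\,\tau_v\le1280\,h_{v+1}T_{v+1}=1280\,h_{v+1}(V_v-V_{v+1}).
\]
Step 1 then shows that $V_b\le C$. Iterating,
\begin{equation}\label{eq:V}
V_v\le C\exp\{-(L_v-L_b)/1280\},\qquad v\ge b.
\end{equation}

\emph{Step 4: pointwise decay.} We show that
\begin{equation}\label{eq:dec}
T_i\le Ch_i^{-1}\exp\{-(L_i-L_b)/1280\},\qquad i>b.
\end{equation}
If $L_i-L_b<1$, this follows from Step 1. Otherwise let $v\ge b$ be the largest index with $L_i-L_v\ge1$, so that $L_i-L_v<2$. We have
\[
\sum_{x\le v}k_{xi}=A_i\prod_{j=v+1}^i(1-1/A_j)\le h_ie^{-(L_i-L_v)}\le h_i/2 .
\]
For any $j$, inequality \eqref{eq:B1} with $\zeta=f_j$ gives $k_{ij}T_i\le2\sum_xk_{jx}|f_x-f_j|\le8T_j$. Summing over $j>v$ yields $h_iT_i\le16V_v$, and \eqref{eq:dec} follows from \eqref{eq:V}.

\emph{Step 5: indices with $h_i<h_b$.} If $h_i\ge h_b$, then \eqref{eq:dec} already gives $T_i\le CK_{ib}$. Suppose that $h_i<h_b$. Let $v$ be the largest maximizer of $h$ on $\{b,\dots,i\}$, so that $v<i$ and $h_{v+1}<h_v$. With $d=\theta_{v+1}-\theta_v$ we have $h_{v+1}=e^{-d}A_v+e^dB_v$, which would be at least $h_v$ if $B_v\ge A_v$. Hence $A_v>h_v/2$. By \eqref{eq:med} and \eqref{eq:max}, $|f_y-\zeta_v|\le128/h_v^2$ for all $y>v$. Now \eqref{eq:B1}, \eqref{eq:med} and $k_{iv}\le h_i/h_v$ give
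\[
T_i\le2\Big(\frac{16k_{iv}}{h_v}+\frac{128h_i}{h_v^2}\Big)\le\frac{288h_i}{h_b^2}.
\]
The geometric mean of this bound and \eqref{eq:dec} is at most $CK_{ib}$.
\end{proof}

\begin{lemma}[General flows]\label{lem:flow}
For every $f\in\R^N$ and every $i$,
\[
T_i\le C\Big(|g_i|+\frac{|J_i|}{h_i}+\sum_jK_{ij}|g_j|\Big).
\]
\end{lemma}

\begin{proof}
We have $J_0=J_N=0$ and $g_j=J_j-J_{j-1}$. For each $t>0$, split the sets $\{i:J_i>t\}$ and $\{i:J_i<-t\}$ into maximal runs $\{a,\dots,b-1\}$ of consecutive indices. The increments of the indicator of such a run form the vector $\mathbf e_a-\mathbf e_b$, where $\mathbf e_j$ is the $j$th coordinate vector. Integrating over $t$ gives $g=\sum_{a<b}c_{ab}(\mathbf e_a-\mathbf e_b)$, with
\[
\sum_{a\le i<b}|c_{ab}|=|J_i|,\qquad\sum_{a<j}|c_{aj}|+\sum_{b>j}|c_{jb}|=|g_j|.
\]
The vector $g$ determines $f$ up to a constant. Hence $T_i\le\sum_{a<b}|c_{ab}|T_i^{ab}$, where $T^{ab}$ belongs to the unit flow of Lemma~\ref{lem:unit}. Pairs with $a<i<b$ contribute at most $32|J_i|/h_i$. Pairs with $i\in\{a,b\}$ contribute at most $33|g_i|$. The remaining pairs contribute at most $C\sum_jK_{ij}|g_j|$.
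\end{proof}

\section{Proof of Theorem~\ref{thm:main}}

In Steps 1--4, $F$ is uniform on $\{1,\dots,N\}$, $q=q_\theta$, $q'=q_{\theta'}$ and $s<\infty$.

\emph{Step 1: the overlap of a BTL kernel.} Suppose that $\theta$ is nondecreasing. Then so is $r$, and \eqref{eq:var} gives
\begin{equation}\label{eq:rho}
\rho_i^2=\Phi_i+\tfrac12(r_i-i/N)^2,\qquad
\Phi_i=\cut\{1,\dots,i\}=\frac1N\sum_{j\le i}r_j-\frac{i^2}{2N^2}.
\end{equation}
Put $\alpha=\sum_{j\le i}\sigma(\theta_j-\theta_i)\in[A_i/2,A_i]$ and $\beta=\sum_{j>i}\sigma(\theta_i-\theta_j)\in[B_i/2,B_i]$. Then $Nr_i-i=\beta-\alpha$ and $A_iB_i/2\le N^2\Phi_i\le A_iB_i$. Hence
\[
\tfrac1{32}h_i^2\le\tfrac18(\alpha+\beta)^2\le\tfrac12\{\alpha\beta+(\alpha-\beta)^2\}\le N^2\rho_i^2\le\tfrac12h_i^2,
\]
and so
\begin{equation}\label{eq:rhoh}
h_i/6\le N\rho_i\le h_i .
\end{equation}
Along a smooth path of score vectors with velocity $f$, at a point where the scores are nondecreasing, the quantities of Section~S.1 are
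\begin{equation}\label{eq:dict}
g_i=N\dot r_i,\qquad J_i=N^2\dot\Phi_i,\qquad T_i=\sum_j|\dot q_{ji}|.
\end{equation}

\emph{Step 2: the lower bound.} Write $D=D_{q,q'}$. Clearly $|r-r'|\le D$. We show that $|\rho-\rho'|\le13D$ at each item $z$. For $\lambda\in[0,1]$, define $\theta_\lambda$ by
\[
\sigma\{-\theta_\lambda(x)\}=(1-\lambda)q(x,z)+\lambda q'(x,z).
\]
Then $\theta_\lambda(z)=0$, the kernels $q_{\theta_\lambda}$ join $q$ to $q'$, and $T_z=ND(z)$ along the path. The set $S=\{x:\theta_\lambda(x)\le0\}$ changes at only finitely many values of $\lambda$. At any other value, label the items in nondecreasing order of $\theta_\lambda$ with $z$ last in $S$. Formula \eqref{eq:rho} for $\rho_z$ stays valid while $S$ is unchanged. Differentiating it, and using \eqref{eq:B2}, \eqref{eq:rhoh} and \eqref{eq:dict},
\[
2\rho_z|\dot\rho_z|\le\frac{4h_zT_z}{N^2}+\frac{\sqrt2\,\rho_zT_z}N\le26\,\rho_zD(z).
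\]
Since $\rho_z$ is positive and continuous in $\lambda$, integration proves the claim.

\emph{Step 3: the upper bound for similarly ordered scores.} Suppose that $\theta$ and $\theta'$ are both nondecreasing. The matrix $(1-\lambda)q+\lambda q'$ has entries in $(0,1)$. Its risk is therefore coercive on centered vectors, with positive definite Hessian there. By the implicit function theorem, the minimizer $\theta_\lambda$ is smooth in $\lambda$. The first-order condition says that $q_{\theta_\lambda}$ has win rate $r_\lambda=(1-\lambda)r+\lambda r'$. Since $r_\lambda$ is nondecreasing, so is $\theta_\lambda$, and the kernels $q_{\theta_\lambda}$ join $q$ to $q'$. Lemma~\ref{lem:flow}, \eqref{eq:rhoh} and \eqref{eq:dict} give
\begin{equation}\label{eq:path}
D(i)\le C\int_0^1\Big(|r_i-r_i'|+\frac{|\Phi_i-\Phi_i'|}{\rho_{\lambda,i}}+\sum_jK_{\lambda,ij}|r_j-r_j'|\Big)d\lambda .
\end{equation}

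Fix $i$ and drop it from the notation. Put $\Delta=|r-r'|+|\rho-\rho'|$ and $R=\rho+\rho'$. We claim that
\begin{equation}\label{eq:mid}
|\Phi-\Phi'|/\rho_\lambda\le2\Delta/\sqrt{\lambda(1-\lambda)}.
\end{equation}
By \eqref{eq:rho}, $|\Phi-\Phi'|\le\Delta R$. Using $(1-\lambda)a^2+\lambda b^2\ge\lambda(1-\lambda)(a+b)^2$, we also have
\[
\rho_\lambda^2=(1-\lambda)\rho^2+\lambda\rho'^2-\tfrac12\lambda(1-\lambda)(r-r')^2\ge\lambda(1-\lambda)(R^2-\Delta^2).
\]
This proves \eqref{eq:mid} when $R\ge2\Delta$. When $R<2\Delta$, use instead
\[
\rho_\lambda^2\ge(1-\lambda)\Phi+\lambda\Phi'\ge\lambda(1-\lambda)\big(\sqrt\Phi+\sqrt{\Phi'}\big)^2
\]
together with $|\sqrt\Phi-\sqrt{\Phi'}|\le R$. The right side of \eqref{eq:mid} is integrable in $\lambda$, and the matrices $K_\lambda$ are uniformly bounded on $\ell^s$. Minkowski's inequality in \eqref{eq:path} now gives the upper bound.

\emph{Step 4: changing the order.} In general, label the items so that $\theta$ is nondecreasing, and let $\theta''$ be the nondecreasing rearrangement of $\theta'$. With $H(t)=N^{-1}\sum_j\sigma(t-\theta_j')$, we have $r'=H(\theta')$ and $r''=H(\theta'')$. Put $e=|r'-r''|$. Sorting is a contraction in $\ell^s$, so $\|r-r''\|_s\le\|r-r'\|_s$ and $\|e\|_s\le2\|r-r'\|_s$. Since $\Psi''=\Psi'$, we also have $|\rho'-\rho''|\le e$. By Step 3 applied to $\theta$ and $\theta''$, it suffices to prove $\|D_{q',q''}\|_s\le C\|e\|_s$.

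Let $\kappa(y,x)=|\sigma(\theta_y''-\theta_x')-\sigma(\theta_y''-\theta_x'')|$ and $G(y)=N^{-1}\sum_x\kappa(y,x)$. Monotonicity of $\sigma$ gives
\[
D_{q',q''}\le e+G,\qquad N^{-1}\sum_y\kappa(y,x)=e_x.
\]
We claim that there is a universal $C_0\ge1$ with
\begin{equation}\label{eq:small}
N^{-1}\sum_{x:\,e_x\le\varepsilon}\kappa(y,x)\le C_0\varepsilon\qquad\text{for all }y\text{ and all }\varepsilon>0.
\end{equation}
Let $I_x$ be the closed interval with endpoints $\theta'_x$ and $\theta''_x$. Then $e_x=\int_{I_x}H'$ and $\kappa(y,x)=\int_{I_x}\sigma'(\theta_y''-t)\,dt$. We split the items with $e_x\le\varepsilon$ according to the length of $I_x$.

First consider those with $|I_x|>1$. Fix $t$, and let $I$ be the union of their intervals that contain $t$. Then $I$ is an interval with $\int_IH'\le2\varepsilon$. Each item involved contributes at least $\{\sigma(1)-1/2\}/N>1/(5N)$ to this integral, through its own term in $H$. So at most $10\varepsilon N$ of the intervals contain $t$. Integrating against $\sigma'(\theta_y''-t)$ shows that these items contribute at most $10\varepsilon$ to \eqref{eq:small}.

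Next consider those with $|I_x|\le1$. For an integer $l$, let $\mu_l$ be the proportion of all scores $\theta'_j$ that lie in $[l,l+1)$. If $\theta_x'\in[l,l+1)$, then $H'\ge\mu_l\sigma'(2)$ on $I_x$. Hence $|I_x|\le C\varepsilon/\mu_l$ and $\kappa(y,x)\le C\varepsilon\exp(-|\theta_y''-l|)/\mu_l$. Summing over these $x$ and then over $l$ completes the proof of \eqref{eq:small}.

If $G(y)>0$, take $\varepsilon=G(y)/(2C_0)$ in \eqref{eq:small}. The items with $e_x>\varepsilon$ then supply at least half of $G(y)$, so
\[
G(y)^s\le2(2C_0)^{s-1}N^{-1}\sum_x\kappa(y,x)\,e_x^{s-1}.
\]
Averaging over $y$ gives $\|G\|_s\le2C_0\|e\|_s$, as required.

\emph{Step 5: general spaces.} Let $s<\infty$. By boundedness and \eqref{eq:cont}, all the norms in the theorem are continuous under $L^1(F\otimes F)$ convergence of $q$ and $q'$. For $q_\theta$ and $q_{\theta'}$, they depend only on the law of $(\theta(X),\theta'(X))$ on $\R^2$. This law is a weak limit of uniform laws on finite multisets. Skorokhod's representation realizes the convergence almost surely on one probability space, where the corresponding kernels converge in $L^1$. The inequalities therefore hold for all real-valued scores, and then for all of $\Q(F)$. The constants do not depend on $s$, so letting $s\to\infty$ finishes the proof. \qed

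\section{Proof of Theorem~\ref{thm:proj}}

Let $r_\theta$ be the win rate of $q_\theta$. Taylor's formula and $\sigma'\le1/4$ give, for $\theta,\phi\in L^2(F)$,
\[
\mathcal L(\theta+\phi)\le\mathcal L(\theta)+2\int(r_\theta-r)\phi\,dF+\tfrac14\|\phi\|_2^2 .
\]
Taking $\phi=-4(r_\theta-r)$ yields $4\|r_\theta-r\|_2^2\le\mathcal L(\theta)-\inf\mathcal L$. The infimum lies in $[0,\log2]$, so $r_{\theta_k}\to r$ along every minimizing sequence.

If $r_{\theta_k}\to r$ in $L^1(F)$, the overlaps converge as well, by \eqref{eq:cont}. By Theorem~\ref{thm:main}, $q_{\theta_k}$ is a Cauchy sequence in $L^1(F\otimes F)$. Its limit lies in $\Q(F)$ and has win rate $r$. The overlap is determined by the win rate, so Theorem~\ref{thm:main} also gives uniqueness. This proves (a).

For (b), let $d=\|\sqrt p-\sqrt{p'}\|_{L^2(F\otimes F)}$. Then $\|r-r'\|_2\le2d$. The triangle inequality in $L^2(S^c\times S)$ gives $|\sqrt{\cut(S)}-\sqrt{\cut'(S)}|\le d$ for every $S$. By \eqref{eq:var}, $|\sqrt\Psi-\sqrt{\Psi'}|\le d$, and by \eqref{eq:cont}, $\|\rho-\rho'\|_2\le3d$. Projection preserves $r$ and $\rho$, so Theorem~\ref{thm:main} with $s=2$ applies. \qed

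\section{Proofs of Theorem~\ref{thm:rate} and Corollary~\ref{cor:ci}}

Let $r,\Psi,\rho$ be the population quantities, which are common to $p_F$ and $q_F^\star$. Choose a version of $q_F^\star$ that is a preference kernel, and put $q^\circ_{ij}=q^\star_F(X_i,X_j)$. Some sequence $q_{\theta_k}$ converges to $q_F^\star$ almost everywhere. Hence $q^\circ$ almost surely belongs to the closed BTL family on $\{1,\dots,n\}$.

Fix $s\ge2$, put $\eta=\sqrt{s/\nu}$, and write $\|W\|_{\PP,s}=(\E|W|^s)^{1/s}$. We will prove $\|D_i\|_{\PP,s}\le C\eta$. Since $D_i\le1$, we may assume $\eta\le1$. Let $\tilde p$ be either $\hat p$ or $q^\circ$. The main task is to show that
\begin{equation}\label{eq:goal}
\|\tilde r_i-r(X_i)\|_{\PP,s}+\|\tilde\rho_i-\rho(X_i)\|_{\PP,s}\le C\eta .
\end{equation}

We use one standard concentration bound. Each one- or two-sample U-statistic $U$ below has a kernel with values in $[0,1]$. By the representation of \citet[Section~5]{Hoeffding1963}, it is an average of sample means, each formed from at least $c\nu$ i.i.d.\ copies of the kernel. Bernstein's inequality and Minkowski's inequality therefore give
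\begin{equation}\label{eq:bern}
\|U-\E U\|_{\PP,6s}\le C\eta\big(\sqrt{\E U}+\eta\big).
\end{equation}

\emph{Step 1: win rates.} Put $e_j=\tilde r_j-r(X_j)$. Given $X_j$, the variable $\tilde r_j$ is within $1/n$ of a U-statistic with mean $r(X_j)$. Thus
\begin{equation}\label{eq:ej}
\{\E(|e_j|^{6s}\mid X_j)\}^{1/(6s)}\le C\eta .
\end{equation}

\emph{Step 2: the slack function at a fixed point.} Fix $t$ and put $b=\eta+\sqrt{\Psi(t)}$. Let $S=\{r<t\}$ and $\tilde S=\{j:X_j\in S\}$, and define
\[
W=\frac1{n^2}\sum_{i\notin\tilde S,\,j\in\tilde S}\tilde p_{ij}+\frac12\Big(\frac{|\tilde S|}n-t\Big)^2=\frac{t^2}2-\frac1n\sum_{j\in\tilde S}(t-\tilde r_j).
\]
The first term of the middle expression is within $1/n$ of a U-statistic with mean $\cut(S)$, and $|\tilde S|/n$ is a sample mean with expectation $F(S)$. Since $\Psi(t)=\cut(S)+\{F(S)-t\}^2/2$, inequality \eqref{eq:bern} gives $\|W-\Psi(t)\|_{\PP,s}\le C\eta b$.

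Next consider
\[
R=W-\tilde\Psi(t)=\frac1n\sum_j\big[(t-\tilde r_j)_+-(t-\tilde r_j)\I\{r(X_j)<t\}\big]\ge0.
\]
The $j$th summand is at most $|e_j|\,\I\{|r(X_j)-t|\le|e_j|\}\le v_jY_j$, where
\[
v_j=\frac{\eta^2}{(\eta+|r(X_j)-t|)^2},\qquad Y_j=\frac{(\eta+|e_j|)^3}{\eta^2}.
\]
The $v_j$ are i.i.d.\ with values in $[0,1]$. By \eqref{eq:anti},
\[
\E v_1=\int_0^\infty F(|r-t|\le a)\frac{2\eta^2}{(\eta+a)^3}\,da\le4b.
\]
Let $\bar v=n^{-1}\sum_jv_j$. Conditionally on $X_1$, the $L^{2s}$ norm of $\bar v$ is at most $Cb$ by \eqref{eq:bern}, and that of $Y_1$ is at most $C\eta$ by \eqref{eq:ej}. Jensen's inequality gives $R^s\le\bar v^{\,s-1}n^{-1}\sum_jv_jY_j^s$. By exchangeability and the conditional Cauchy--Schwarz inequality,
\[
\E R^s\le\E\big\{v_1\,\E(\bar v^{\,s-1}Y_1^s\mid X_1)\big\}\le4b\,(Cb)^{s-1}(C\eta)^s .
\]
Hence $\|\tilde\Psi(t)-\Psi(t)\|_{\PP,s}\le C\eta b$. Use $|\sqrt x-\sqrt y|\le|x-y|/\sqrt y$ if $\Psi(t)\ge\eta^2$, and $|\sqrt x-\sqrt y|\le|x-y|^{1/2}$ otherwise. This gives
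\begin{equation}\label{eq:sqrtpsi}
\sup_t\Big\|\sqrt{\tilde\Psi(t)}-\sqrt{\Psi(t)}\Big\|_{\PP,s}\le C\eta .
\end{equation}

\emph{Step 3: overlaps.} Let $\tilde\Psi^{(i)}$ be computed after replacing $X_i$ by an independent copy. The replacement changes the entries of $\tilde p$ in row and column $i$ by at most one, and all other entries by at most $1/(n-2)$. The cut of each subset of $\{1,\dots,n\}$ therefore changes by at most $2/n$. By \eqref{eq:var}, $\sup_t|\tilde\Psi(t)-\tilde\Psi^{(i)}(t)|\le2/n$. Consequently,
\[
|\tilde\rho_i-\rho(X_i)|\le|e_i|+\sqrt{2/n}+\Big|\sqrt{\tilde\Psi^{(i)}\{r(X_i)\}}-\sqrt{\Psi\{r(X_i)\}}\Big|.
\]
The function $\tilde\Psi^{(i)}$ is independent of $X_i$ and has the same law as $\tilde\Psi$. Thus \eqref{eq:ej} and \eqref{eq:sqrtpsi} prove \eqref{eq:goal}.

\emph{Step 4: conclusion.} The matrix $\hat q$ has the same win rates and overlaps as $\hat p$. Apply Theorem~\ref{thm:main} to $\hat q$ and $q^\circ$ with exponent $s$, and use \eqref{eq:goal} for both. This yields $\E\,n^{-1}\sum_iD_i^s\le(C\eta)^s$. The $D_i$ are exchangeable by uniqueness of the projection, so $\|D_i\|_{\PP,s}\le C\sqrt{s/\nu}$ for all $s\ge2$. Markov's inequality with $s=2+t$ gives the tail bound. The two bounds in expectation follow by integration and a union bound. \qed

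\medskip
\noindent\emph{Proof of Corollary~\ref{cor:ci}.} Let $\Gamma(x,y,z)=xz(1-y)-y(1-x)(1-z)$. Every BTL matrix, and hence every limit of such matrices, satisfies $\Gamma(q_{li},q_{lj},q_{ij})=0$. On $[0,1]^3$, the function $\Gamma$ is $1$-Lipschitz in each of $x$ and $y$. It is affine in $z$, with slope $x(1-y)+y(1-x)$. Comparing $\hat q$ with $q^\circ$ and averaging over $l$ gives
\[
\hat\gamma_{ij}\,|\hat q_{ij}-q^\circ_{ij}|\le D_i+D_j .
\]
Theorem~\ref{thm:rate} and a union bound prove the first assertion. For the second, the slope is at least $|x-y|$, at least $\min(x,1-x)$, and at least $\min(y,1-y)$. For a BTL matrix, \eqref{eq:rhoh} gives $n^{-1}\sum_l\min(q_{li},1-q_{li})\ge h_i/(2n)\ge\rho_i/2$, and the resulting inequality passes to limits. \qed

\section{Proofs of the lower bounds}

\noindent\emph{Proof of Proposition~\ref{prop:lower}.} If $F(\{1\})=\xi\in(0,1)$, then $q_F^\star(0,1)=p_F(0,1)=\xi$. Take $\xi_0=1/2$ and $\xi_1=1/2+1/(8\sqrt n)$, with sample laws $P_0$ and $P_1$. The Kullback--Leibler divergence of $P_1$ from $P_0$ is at most $1/16$, so their total variation distance is at most $1/4$. The fraction $\varphi$ of ordered pairs $(i,j)$ with $X_i\ne X_j$ is at most $1/2$, and its mean under $P_0$ is at least $1/4$. By the triangle inequality, the sum of the two risks is at least
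\[
(\xi_1-\xi_0)\int\varphi\,\min(dP_0,dP_1)\ge\frac1{8\sqrt n}\Big(\frac14-\frac18\Big)=\frac1{64\sqrt n}.
\]
The larger risk is at least half of this. \qed

\medskip
\noindent\emph{Proof of Proposition~\ref{prop:spec}.} Take three classes $\mathcal C_1,\mathcal C_2,\mathcal C_3$ of $M$ points each, and two further points $z_0,z_1$. For distinct points put $\delta=1+\kappa d$, where $d$ is symmetric and defined as follows. For $x\in\mathcal C_a$ and $y\in\mathcal C_b$, let $d(x,y)=-(a+b)$. On $\mathcal C_1,\mathcal C_2,\mathcal C_3$, let $d(z_0,\cdot)$ equal $3,1,2$ and let $d(z_1,\cdot)$ equal $1,2,3$. Let $d(z_0,z_1)=0$. For small $\kappa>0$ these distances are Euclidean, because the Gram matrix of the edges at a vertex of a regular simplex is positive definite and remains so under small perturbations.

Let $\varepsilon=M^{-1/2}$. Let $F_k$ put mass $\varepsilon$ at $z_k$ and spread the rest uniformly over the three classes. For $x\in\mathcal C_a$ and $y\in\mathcal C_b$ with $a>b$,
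\[
p_{F_k}(x,y)=\varepsilon u_{ab}+O(\varepsilon^2),
\]
where $u_{32}=1$ and $u_{31}=u_{21}=k$. Also $p_{F_k}(x,z_k)=\varepsilon$ for every $x$ in the classes. By symmetry, $\pi$ takes a constant value $\pi_a$ on $\mathcal C_a$. Normalize $\max\pi=1$. Equation \eqref{eq:bal} gives first $\pi(z_k)=O(\varepsilon)$, and then
\[
\{2+O(\varepsilon)\}\pi_1=k\varepsilon(\pi_2+\pi_3)+O(\varepsilon^2),\qquad
\{1+O(\varepsilon)\}\pi_2=\pi_1+\varepsilon\pi_3+O(\varepsilon^2).
\]
For small $\varepsilon$ it follows that $\pi_3=1$, $\pi_1=k\varepsilon/2+O(\varepsilon^2)$ and $\pi_2=(1+k/2)\varepsilon+O(\varepsilon^2)$. On $\mathcal C_1\times\mathcal C_2$, the kernel $q^{\rm sp}_{F_k}$ therefore tends to $1$ for $k=0$ and to $3/4$ for $k=1$ as $M\to\infty$.

The two sample laws coincide on the event that neither $z_0$ nor $z_1$ is observed, which has probability $(1-\varepsilon)^n\to1$. Given this event, the expected fraction of ordered pairs joining $\mathcal C_1$ and $\mathcal C_2$ is $2(n-1)/(9n)\ge1/9$. The sum of the two risks is thus at least $1/36-o(1)$, uniformly over estimators. Taking $M$ large completes the proof. \qed

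\begin{thebibliography}{99}

\bibitem[Aldous and Kolesnik(2022)]{AK2022} Aldous, D. and B. Kolesnik (2022). To stay discovered: On tournament mean score sequences and the Bradley--Terry model. \emph{Stochastic Process. Appl.} 150. arXiv:1811.06662.

\bibitem[Bong and Rinaldo(2022)]{BR2022} Bong, H. and A. Rinaldo (2022). Generalized results for the existence and consistency of the MLE in the Bradley--Terry--Luce model. \emph{ICML}. arXiv:2110.11487.

\bibitem[Bradley and Terry(1952)]{BT1952} Bradley, R. A. and M. E. Terry (1952). Rank analysis of incomplete block designs: I. \emph{Biometrika} 39, 324--345.

\bibitem[Chen et al.(2022)]{CGZ2022} Chen, P., C. Gao and A. Y. Zhang (2022). Optimal full ranking from pairwise comparisons. \emph{Ann. Statist.} 50, 1775--1805.

\bibitem[Chen(2023)]{Chen2023} Chen, Yanxi (2023). Ranking from pairwise comparisons in general graphs and graphs with locality. arXiv:2304.06821.

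\bibitem[Chen et al.(2019)]{Chen2019} Chen, Yuxin, J. Fan, C. Ma and K. Wang (2019). Spectral method and regularized MLE are both optimal for top-$K$ ranking. \emph{Ann. Statist.} 47, 2204--2235.

\bibitem[Dai and Lopez-Pintado(2023)]{Dai2023} Dai, X. and S. Lopez-Pintado (2023). Tukey's depth for object data. \emph{J. Amer. Statist. Assoc.} 118, 1760--1772.

\bibitem[Diaconis and Graham(1977)]{DG1977} Diaconis, P. and R. L. Graham (1977). Spearman's footrule as a measure of disarray. \emph{J. Roy. Statist. Soc. B} 39, 262--268.

\bibitem[Han et al.(2026)]{Han2026} Han, R., Y. Luo and Y. Xu (2026). Bradley--Terry model under general comparison graphs. arXiv:2610.06237.

\bibitem[Hendrickx et al.(2019)]{HOS2019} Hendrickx, J. M., A. Olshevsky and V. Saligrama (2019). Graph resistance and learning from pairwise comparisons. \emph{ICML}. arXiv:1902.00141.

\bibitem[Hoeffding(1963)]{Hoeffding1963} Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. \emph{J. Amer. Statist. Assoc.} 58, 13--30.

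\bibitem[Joe(1988)]{Joe1988} Joe, H. (1988). Majorization, entropy and paired comparisons. \emph{Ann. Statist.} 16, 915--925.

\bibitem[Landau(1953)]{Landau1953} Landau, H. G. (1953). On dominance relations and the structure of animal societies: III. \emph{Bull. Math. Biophys.} 15, 143--148.

\bibitem[Liu et al.(2022)]{Liu2022} Liu, H., X. Wang, J. Zhu and H. Zhang (2022). Quantiles, ranks and signs in metric spaces. arXiv:2209.04090.

\bibitem[Lyu and Zhou(2026a)]{LZa} Lyu, L. and D. Zhou (2026a). Preference-based centrality and ranking in general metric spaces. arXiv:2601.18412.

\bibitem[Lyu and Zhou(2026b)]{LZb} Lyu, L. and D. Zhou (2026b). Simultaneous inference for centre-outward rankings of random objects. arXiv:2610.18533.

\bibitem[Moon(1963)]{Moon1963} Moon, J. W. (1963). An extension of Landau's theorem on tournaments. \emph{Pacific J. Math.} 13, 1343--1345.

\bibitem[Negahban et al.(2017)]{NOS2017} Negahban, S., S. Oh and D. Shah (2017). Rank Centrality: Ranking from pairwise comparisons. \emph{Oper. Res.} 65, 266--287.

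\bibitem[Schild et al.(2018)]{SRS2018} Schild, A., S. Rao and N. Srivastava (2018). Localization of electrical flows. \emph{SODA}. arXiv:1708.01632.

\bibitem[Shah et al.(2017)]{Shah2017} Shah, N. B., S. Balakrishnan, A. Guntuboyina and M. J. Wainwright (2017). Stochastically transitive models for pairwise comparisons: Statistical and computational issues. \emph{IEEE Trans. Inform. Theory} 63, 934--959.

\bibitem[Simons and Yao(1999)]{SY1999} Simons, G. and Y.-C. Yao (1999). Asymptotics when the number of parameters tends to infinity in the Bradley--Terry model for paired comparisons. \emph{Ann. Statist.} 27, 1041--1060.

\bibitem[Th\"ornblad(2016)]{Th2016} Th\"ornblad, E. (2016). Tournament limits: Degree distributions, score functions and self-converseness. arXiv:1611.09579.

\bibitem[Virta(2023)]{Virta2023} Virta, J. (2023). Spatial depth for data in metric spaces. arXiv:2306.09740.

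\bibitem[Yang and Ma(2026)]{YM2026} Yang, Y. and C. Ma (2026). Graph-monotone entrywise guarantees for MLE and Rank Centrality on general comparison graphs. arXiv:2610.09030.

\bibitem[Zermelo(1929)]{Zermelo1929} Zermelo, E. (1929). Die Berechnung der Turnier-Ergebnisse als ein Maximumproblem der Wahrscheinlichkeitsrechnung. \emph{Math. Z.} 29, 436--460.

\end{thebibliography}

\end{document}
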